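\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\R}{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\begin{document}
\title[Vanishing of the costate]{Vanishing of the costate for Mayer problems governed by a control-affine delay equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In a Mayer problem with delay, a costate which is nonzero at the final time can vanish on whole intervals, where the Pontryagin principle then says nothing. We determine when a small affine perturbation removes this defect. The system is smooth and control-affine, with one delay, a free final state, $n$ states and $d$ controls in a cube. The perturbation has a smooth linear part and an additive term of class $C^k$. If $(k+1)d<n$, then for a generic perturbation no optimal costate vanishes on an interval. If $(k+1)d\geq n$ and the horizon is a large enough multiple of the delay, there are systems for which, after every small perturbation, all optimal costates vanish most of the time before the last delay interval. For $k=0$ the same alternative holds with nonlinear perturbations. For scalar equations of Mackey--Glass type with a long delay and a strong enough control, the costate vanishes before the last two delay intervals, and this persists under $C^2$-small control-affine perturbations. A nonvanishing assertion of Blot and Kon\'e therefore fails on an open set of problems.
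\end{abstract}
\maketitle
\noindent
{\bf Key words:} optimal control; Pontryagin principle; delay equation; pointwise degeneracy; genericity.\\
{\bf MSC2020:} 49K21, 49K40, 34K35.

\section{Introduction}
This paper is about the following Mayer problem, in which $r>0$ is a delay and $U:=[-1,1]^d$.
\[
\left.
\begin{array}{rl}
{\rm Maximize} & g(x(T))\\
{\rm when} & x\in C^0([-r,T],\R^n),\ x \text{ is Lipschitz on } [0,T]\\
& u:[0,T]\to U \text{ is measurable}\\
& x'(t)=f(t,x(t),x(t-r),u(t)) \text{ for a.e. } t\in[0,T]\\
& x=\phi \text{ on } [-r,0].
\end{array}
\right\}({\mathfrak M}_f)
\]
Unless something else is said, the data satisfy two assumptions.
\begin{equation}\label{eq11}
\left.
\begin{array}{l}
f(t,x,y,u)=f_0(t,x,y)+\sum_{i=1}^d u^if_i(t,x,y), \text{ each } f_i \text{ is } C^\infty,\\
|f_i(t,x,y)|/(1+|x|) \text{ is bounded when } y \text{ stays bounded.}
\end{array}
\right\}
\end{equation}
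\begin{equation}\label{eq12}
\phi \text{ is } C^\infty,\qquad g\in C^1(\R^n,\R),\qquad Dg \text{ vanishes nowhere.}
\end{equation}

The Pontryagin principle for delay systems goes back to the 1960s; see Banks \cite{Ba}, and Boccia and Vinter \cite{BV} for a recent general form. It says that an optimal control maximizes $p(t)f(t,x(t),x(t-r),\cdot)$, where the costate $p$ solves an advanced equation and $p(T)=Dg(x(T))$. This is void wherever $p(t)=0$. Without delay that never happens. With a delay, the usual nontriviality condition only says that the multipliers are not all identically zero. Blot and Kon\'e \cite[Theorem 4.1, (A2)]{BK} assert much more: under a qualification condition, which reduces here to $Dg\neq0$, the costate vanishes on no interval of length $r$. We show that this is false, and we ask whether it is at least true for most problems.

The answer depends on a count. Perturb $f$ by $A(t)x+B(t)y+G(t)u+w(t)$, with $A,B,G$ smooth and a disturbance $w$ of class $C^k$. If $(k+1)d<n$, then for every $f$ and a generic perturbation no optimal costate vanishes on any interval, however short. If $(k+1)d\geq n$ and $T$ is a large enough multiple of $r$, we construct $f$ for which the vanishing survives all small perturbations of this form. When $d\geq n$ it also survives nonlinear ones. Finally, for a controlled Mackey--Glass equation with a long delay and a strong enough control, we show that the costate vanishes persistently on $[0,T-2r]$.

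The reason for the count is as follows. If $p=0$ on an interval and $p\neq0$ one delay later, the adjoint equation says that the delayed state is a critical point of the Hamiltonian. An optimal control has an interest in producing this situation. It can do so in a stable way only if it can keep the state on a prescribed curve in spite of the disturbance. Now $u(t-jr)$ acts on $x(t)$ through $j+1$ integrations. Hence only the $(k+1)d$ components of $u(t),\dots,u(t-kr)$ are available to cancel the $n$ components of a disturbance which is no better than $C^k$.

The closest earlier work concerns linear equations without optimization. Weiss \cite{We} introduced pointwise completeness, and Popov \cite{Po} and Zverkin \cite{Zv} found autonomous linear delay systems which lack it. For these systems a nonzero adjoint solution vanishes on an initial interval, because of exact algebraic relations among the coefficients. We know of no earlier result on the persistence of such a degeneracy along optimal trajectories. Colonius \cite{Co} proves a generic maximum principle of a different kind, for an end condition in a function space. Generic properties of singular trajectories without delay are studied in \cite{CJT}.

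Several tools are borrowed. The generic result uses Danskin's formula \cite{Da} and the elimination step of the inversion algorithms of Silverman \cite{Sil} and Singh \cite{Sin}, applied here to $n+1$ copies of the system. The persistence result uses the reduction of a delay equation to a larger ordinary system \cite{Gu}. In that system the vanishing of $p$ is a singular arc, reached in finite time as in Fuller's problem \cite{ZB}. We prove this by an energy method in the spirit of the compact support theorems of Berkovitz and Pollard \cite{BP} and Bernis \cite{Be}.

Section 2 fixes the notation and Section 3 collects standard facts. The theorems are stated in Section 4 and proved in Sections 5, 6 and 7.

\section{Notation}
States are columns, costates are rows, and $^\top$ is the transposition. Superscripts denote components, and $e_1$ is the first basis vector of $\R^n$. Intervals have positive length. A set is residual when it contains a countable intersection of dense open sets. We put
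\[
q:=\lceil n/d\rceil,\qquad m:=\lceil T/r\rceil-1 .
\]

A \emph{process} of $f$ is a pair $(x,u)$ which satisfies the constraints of $({\mathfrak M}_f)$, and $x$ is then a \emph{trajectory}. Along a process, $f[t]$ stands for $f(t,x(t),x(t-r),u(t))$, and similarly for other functions of $(t,x,y,u)$. The optimal value of $({\mathfrak M}_f)$ is $V(f)$.

Let $k\in\N\cup\{\infty\}$, where $0\in\N$. We denote by ${\mathfrak A}_k$ the space of the affine perturbations
\[
h(t,x,y,u)=A(t)x+B(t)y+G(t)u+w(t),
\]
where the matrices $A,B,G$ are $C^\infty$ and $w$ is $C^k$ on $[0,T]$. The larger space ${\mathfrak N}_k$ is obtained by adding terms $h_0(t,x,y)+\sum_i u^ih_i(t,x,y)$, where the $h_i$ are $C^\infty$ and bounded together with each of their derivatives. We regard both spaces as products of the spaces of their coefficients, with the topology of uniform convergence of each available derivative. They are Fr\'echet spaces.

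\section{The costate and the value}
In this section we keep the affine form and the growth condition of \eqref{eq11}. For regularity we only require that $\phi$, $f_i$, $D_xf_i$, $D_yf_i$ and $Dg$ be continuous. By the method of steps, each control has a unique trajectory.

\subsection{Adjoint equation}
The \emph{costate} of a process is the unique Lipschitz solution on $[0,T]$ of
\begin{equation}\tag{AE}
p'(t)=-p(t)D_xf[t]-p(t+r)D_yf[t+r],\qquad p(T)=Dg(x(T)),
\end{equation}
where the advanced term is omitted when $t+r>T$. An \emph{optimal costate} is the costate of an optimal process. If $p(T)\neq0$, then $p$ has no zero in $[T-r,T]$. If $p=0$ on $[\tau-r,\tau]$, then $p=0$ on $[0,\tau]$.

If $\xi'(t)=D_xf[t]\xi(t)+D_yf[t]\xi(t-r)+a(t)$ and $\xi=0$ on $[-r,0]$, integration of $(p\xi)'$ gives
\begin{equation}\label{eq31}
Dg(x(T))\xi(T)=\int_0^Tp(t)a(t)\,dt .
\end{equation}
Applied to the variations $u+s(v-u)$ of an optimal control, this yields the Pontryagin principle:
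\begin{equation}\tag{MP}
\big(p(t)f_i[t]\big)u^i(t)=\big|p(t)f_i[t]\big|\quad\text{for a.e. } t,\quad i=1,\dots,d .
\end{equation}

\subsection{Dependence on the data}
We give the set of controls the weak$^*$ topology of $L^\infty$, for which it is compact and metrizable.

\begin{proposition}\label{prop31}
Consider a sequence of problems which satisfy the growth condition uniformly. Suppose that their initial functions converge uniformly to $\phi$, and that their dynamics converge to $f$ locally uniformly together with $D_x$ and $D_y$. If controls $u_l$ converge to $u$, then their trajectories and costates converge uniformly to those of $u$. If each $u_l$ is optimal for its problem, then $u$ is optimal. Moreover, optimal processes exist.
\end{proposition}
\begin{proof}
By Gronwall's lemma on successive intervals of length $r$, the trajectories and costates are uniformly bounded and uniformly Lipschitz. Their integral equations are affine in the control, so they pass to the limit along every uniformly convergent subsequence. Uniqueness identifies the limit. Optimality passes to the limit by comparison with a fixed control. Existence follows because the criterion is continuous on a compact set.
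\end{proof}

\begin{proposition}\label{prop32}
For $h\in{\mathfrak N}_0$, the function $s\mapsto V(f+sh)$ is continuous. Its right derivative at $0$ is the maximum of $\int_0^Tp(t)h[t]\,dt$ over the optimal processes of $f$.
\end{proposition}
\begin{proof}
Let $J(s,u)$ be the criterion for $f+sh$. By \eqref{eq31}, $\partial_sJ(s,u)=\int_0^T p\,h[t]\,dt$. By Proposition \ref{prop31}, $J$ and $\partial_sJ$ are jointly continuous, so the value is continuous. A fixed optimal control of $f$ gives the lower bound on the difference quotients. If $u_s$ is optimal for $f+sh$, then $V(f+sh)-V(f)\leq J(s,u_s)-J(0,u_s)$. The cluster points of $u_s$ as $s\downarrow0$ are optimal for $f$, and the mean value theorem gives the upper bound.
\end{proof}

\section{Vanishing and nonvanishing of the costate}
\begin{theorem}\label{th41}
Assume \eqref{eq11} and \eqref{eq12}, and let $k\in\N\cup\{\infty\}$ satisfy
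\[
d\,\min\{k+1,m\}<n .
\]
Let ${\mathfrak P}$ be ${\mathfrak A}_k$ or ${\mathfrak N}_k$. Then the following property holds for all $h$ in a residual subset of ${\mathfrak P}$.
\begin{enumerate}
\item[(NV)] No optimal costate of $({\mathfrak M}_{f+h})$ vanishes identically on an interval.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th42}
Let $T=Nr$ with an integer $N\geq q+2$, and let $\phi=0$, $g(x)=x^1$ and $\epsilon\in(0,1)$. There exist $f$ satisfying \eqref{eq11} and a union $Z\subset[0,T-r]$ of $N-1$ intervals, of measure at least $(1-\epsilon)(T-r)$, with the following properties.
\begin{enumerate}
\item[(i)] If $(k+1)d\geq n$, then for all $h$ in a neighborhood of $0$ in ${\mathfrak A}_k$, every optimal costate of $({\mathfrak M}_{f+h})$ vanishes on $Z$.
\item[(ii)] If $d\geq n$, the same holds for all $h$ in a neighborhood of $0$ in ${\mathfrak N}_0$.
\end{enumerate}
\end{theorem}

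Together they give the criterion announced in the introduction.

\begin{corollary}\label{cor43}
Let $T=Nr$ with an integer $N\geq q+2$. Property {\rm(NV)} is residual in ${\mathfrak A}_k$ for all data satisfying \eqref{eq11} and \eqref{eq12} if and only if $(k+1)d<n$. It is residual in ${\mathfrak N}_0$ for all such data if and only if $d<n$.
\end{corollary}

The last theorem concerns $n=d=1$, $g(x)=x$ and the autonomous dynamics
\begin{equation}\label{eq41}
f(x,y,u)=-\mu x+\gamma(y)+Mu,\qquad \mu>0 .
\end{equation}
We assume that $\gamma\in C^\infty(\R,\R)$ has a unique global maximum point $y^*$, and that
\begin{equation}\label{eq42}
\gamma''(y^*)<0,\qquad \gamma'<0\text{ on }(y^*,+\infty),\qquad M>\sup_{y}|\gamma(y)-\mu y^*| .
\end{equation}
For $M$ large enough this includes the Mackey--Glass function $\gamma(y)=by/(1+y^{10})$, $b>0$, of \cite{MG}.

\begin{theorem}\label{th44}
Under these assumptions there is $r_0$ such that, for $r\geq r_0$ and $T>3r$, there is $\epsilon>0$ with the following property. Let $\phi$ be continuous with $|\phi-y^*|\leq\epsilon$, and let $h=h_0+uh_1$ with $\|h_i\|_{C^2([0,T]\times\R^2)}\leq\epsilon$. Then the following assertions hold for $({\mathfrak M}_{f+h})$.
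\begin{enumerate}
\item[(i)] Every optimal costate vanishes on $[0,T-2r]$.
\item[(ii)] Every $\xi\in C^1([0,T-3r],\R)$ with $\xi(0)=\phi(0)$ and $|\xi-y^*|+|\xi'|\leq\epsilon$ extends to an optimal trajectory with a piecewise continuous control.
\item[(iii)] The optimal value is the same for all such $\phi$.
\end{enumerate}
\end{theorem}

By (ii), no other necessary condition could select among these initial arcs.

\begin{remark}\label{rem45}
\rm The Mackey--Glass problems of Theorem \ref{th44} satisfy the hypotheses of \cite[Theorem 4.1]{BK} and have solutions in the class used there. The optimal controls constructed in Section 7 lie in $(-1,1)$ on $[0,T-2r]$, so the maximum condition alone forces $p=0$ there. Thus (A2) fails. Its proof in \cite{BK} truncates the integral in the adjoint equation at $t+r$. This requires the kernel which represents the linearized equation to vanish to the left of $-r$. But the adjoint identity holds for the kernel normalized to vanish to the right of $0$, and that kernel is in general a nonzero constant to the left of $-r$.
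\end{remark}

\begin{remark}\label{rem46}
\rm When $d<n\leq(k+1)d$, we prove persistence only under affine perturbations. We do not know whether it can hold in ${\mathfrak N}_k$. Terminal constraints are not treated.
\end{remark}

\section{Proof of the generic nonvanishing}
We show that persistent vanishing would allow the exact cancellation of every small disturbance on an interval. The first two lemmas prove that such a cancellation is impossible.

\begin{lemma}\label{lem51}
Let $J$ be an open interval, $K\in\N$ and $W\in C^K(J,\R^D)$. Let $X_0,\dots,X_{K+1}$ be Lipschitz and $v_0,\dots,v_K$ be bounded measurable vector functions on $J$, some of which may have no components. Suppose that almost everywhere
\begin{align*}
W&=a(t,X_0,X_1)+b(t,X_0,X_1)v_0,\\
X_j'&=a_j(t,X_j,X_{j+1})+b_j(t,X_j,X_{j+1})v_j\qquad(0\leq j\leq K),
\end{align*}
with $C^\infty$ coefficients. If $(v_0,\dots,v_K)$ has fewer than $D$ components, then on some subinterval there is a Lipschitz, nowhere zero row $\nu$ such that $\nu W^{(K)}$ is Lipschitz.
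\end{lemma}
\begin{proof}
For $0\leq j\leq K$ put ${\bf v}_j=(v_0,\dots,v_j)$. Let ${\mathcal R}_j$ be the class of the functions of $t$ of the form
\[
\Psi(t,X_0,\dots,X_{j+1},W,\dots,W^{(j-1)}),
\]
where $\Psi$ is $C^\infty$ near the values taken by its arguments; $W$ is absent when $j=0$. These functions are locally Lipschitz. When $j<K$, their derivatives are almost everywhere affine in ${\bf v}_{j+1}$, with coefficients in ${\mathcal R}_{j+1}$.

Shrinking $J$ at each step, we construct for $j=0,\dots,K$ an integer $\rho\geq0$ and almost everywhere identities
\begin{equation}\label{eq51}
\Theta{\bf v}_j=c,\qquad \nu W^{(j)}=\alpha+\beta{\bf v}_j .
\end{equation}
All coefficients have entries in ${\mathcal R}_j$. The matrix $\Theta$ has $\rho$ rows, $\nu$ has $D-\rho$ rows, and both have full row rank at each time. For $j=0$ take $\rho=0$ and $\nu=I$.

Assume \eqref{eq51}. Choose a time at which the rows of $\Theta$ and $\beta$ together have maximal rank. Complete the rows of $\Theta$ to a basis of their joint span by some rows $\beta_1$ of $\beta$. Call $\beta_2$ the other rows, and split $\nu$ and $\alpha$ in the same way. Near that time a maximal minor stays nonzero and the rank cannot increase. Hence Cramer's rule gives $\beta_2=L_0\Theta+L_1\beta_1$ on a subinterval, with $L_0,L_1$ in ${\mathcal R}_j$. Therefore
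\begin{equation}\label{eq52}
(\nu_2-L_1\nu_1)W^{(j)}=\alpha_2-L_1\alpha_1+L_0c ,
\end{equation}
everywhere on this subinterval by continuity. The rows of $\nu_2-L_1\nu_1$ are independent. There is at least one, since the rows of $\Theta$ and $\beta_1$ are independent and have fewer than $D$ entries.

If $j=K$, any row of \eqref{eq52} proves the lemma. If $j<K$, differentiation of \eqref{eq52} gives the second identity of \eqref{eq51} for $j+1$. The first one is obtained by appending $\beta_1{\bf v}_j=\nu_1W^{(j)}-\alpha_1$ to $\Theta{\bf v}_j=c$, with zero columns for $v_{j+1}$.
\end{proof}

\begin{lemma}\label{lem52}
Assume \eqref{eq11} and \eqref{eq12}. Let $I\subset[0,T-r]$ be a compact interval of length less than $r$, let $J\subset I$ be an open interval, and let $(\overline x,\overline u)$ be a process of $f$. Let $K\in\N$ satisfy $d\min\{K+1,m\}<n$. Then there are $w\in C^K$, supported in the interior of $I$ and of arbitrarily small $C^K$ norm, such that no trajectory of $f+w$ equals $\overline x$ on $J$.
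\end{lemma}
\begin{proof}
We may assume that the closure of $J$ lies in the interior of $I$ and contains no multiple of $r$. Put $D=n^2$, $\alpha_i=i/(D+1)$ and
\[
\beta^i(t)=\sum_{l\geq0}2^{-l\alpha_i}\cos(2^lt)\qquad(1\leq i\leq D).
\]
The function $\beta^i$ is H\"older of exponent $\alpha_i$. By Hardy's theorem \cite{Ha}, on no interval is it H\"older of a larger exponent. Cutting off a $K$-fold primitive, we obtain $W=(w_1,\dots,w_n)$, with each $w_l$ valued in $\R^n$ and supported in the interior of $I$, such that $W^{(K)}=\eta\beta$ on $J$. The $C^K$ norm of $W$ is as small as we wish when $\eta>0$ is small.

Suppose that each $f+w_l$ has a process $(x_l,u_l)$ with $x_l=\overline x$ on $J$. Set $(x_0,u_0)=(\overline x,\overline u)$. For $t\in J$ and for the integers $j\geq0$ with $J-jr\subset(0,T)$, put
\[
X_j(t)=(x_l(t-jr))_{0\leq l\leq n},\qquad v_j(t)=(u_l(t-jr))_{0\leq l\leq n}.
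\]
There are at most $m$ such $j$. For the others, let $X_j$ and $v_j$ have no components; the smooth function $\phi$ becomes part of the coefficients.

Each block of $X_0'$ equals $f(t,x_0(t),x_0(t-r),u_0(t))$. For $j\geq1$ the disturbances vanish on $J-jr$. So the $X_j$ satisfy equations with smooth coefficients as in Lemma \ref{lem51}. Since $x_l'=x_0'$ on $J$, we also have
\[
w_l(t)=f(t,x_0(t),x_0(t-r),u_0(t))-f(t,x_0(t),x_l(t-r),u_l(t)).
\]
The number of components of $(v_0,\dots,v_K)$ is at most
\[
(n+1)\,d\min\{K+1,m\}\leq(n+1)(n-1)<D .
\]
Hence $\nu\beta$ is Lipschitz on some interval, for a Lipschitz, nowhere zero row $\nu$. Let $i$ be the first index such that $\nu^i$ is not identically zero there. On a smaller interval,
\[
\beta^i=\Big(\nu\beta-\sum_{l>i}\nu^l\beta^l\Big)\Big/\nu^i
\]
is H\"older of exponent $(i+1)/(D+1)$, which is impossible. So one of the $w_l$ has the required property.
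\end{proof}

For a compact interval $I\subset[0,T]$, let ${\mathcal E}(I)$ be the set of the $h\in{\mathfrak P}$ such that some optimal costate of $({\mathfrak M}_{f+h})$ vanishes on $I$. It is closed by Proposition \ref{prop31}.

\begin{lemma}\label{lem53}
Let $I\subset[0,T-r]$. Suppose that ${\mathcal E}(I)$ has an interior point and that ${\mathcal E}(I+r)$ has none. Then there are a smooth $\overline h\in{\mathfrak P}$, a trajectory $\overline x$ of $f+\overline h$, an open interval $J\subset I$, a number $\eta>0$ and an integer $K$, equal to $k$ if $k<\infty$, with the following property. For each $w\in C^K$ supported in the interior of $I$ with $\|w\|_{C^K}<\eta$, some trajectory of $f+\overline h+w$ equals $\overline x$ on $J$.
\end{lemma}
\begin{proof}
Choose a nonempty convex open set ${\mathcal O}\subset{\mathcal E}(I)\setminus{\mathcal E}(I+r)$. By density it contains a smooth $\overline h$. Let $w\in C^k$ be supported in $I$. By Proposition \ref{prop32}, at each point of ${\mathcal O}$ the right derivatives of the value in the directions $w$ and $-w$ are nonnegative. A continuous function with a nonnegative right derivative is nondecreasing. Consequently
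\begin{equation}\label{eq53}
V(f+h+w)=V(f+h)\quad\text{whenever } h,\ h+w\in{\mathcal O}.
\end{equation}

To an optimal process of $f+h$ we associate the function
\[
t\mapsto\big(p(t),\ x(t-r)p(t)\big),
\]
whose second entry is an $n\times n$ matrix. These functions form a set ${\mathcal K}(h)$, which is compact in $L^2(0,T)$ by Proposition \ref{prop31}. Applied to the directions $c(t)+B(t)y$, Proposition \ref{prop32} expresses the support function of ${\mathcal K}(h)$, on the dense set of smooth functions, through derivatives of the value. So \eqref{eq53} shows that ${\mathcal K}(\overline h+w)$ and ${\mathcal K}(\overline h)$ have the same support function when $\overline h+w\in{\mathcal O}$.

Fix $\Lambda\in{\mathcal K}(\overline h)$ of maximal norm, coming from a trajectory $\overline x$ with costate $\overline p$. Equality of the support functions implies that ${\mathcal K}(\overline h+w)$ lies in the ball of radius $\|\Lambda\|$ and contains some $\Lambda'$ with $\langle\Lambda',\Lambda\rangle=\|\Lambda\|^2$. Hence $\Lambda'=\Lambda$. Thus $f+\overline h+w$ has a trajectory $x$ such that $x(t-r)\overline p(t)=\overline x(t-r)\overline p(t)$ for all $t$. As $\overline h\notin{\mathcal E}(I+r)$, there is an open interval $J\subset I$ such that $\overline p$ has no zero in $J+r$. Then $x=\overline x$ on $J$.

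This proves the lemma for finite $k$. If $k=\infty$, there are $K$ and $\eta$ such that $\overline h+w\in{\mathcal O}$ for all smooth $w$ with $\|w\|_{C^K}<\eta$. The conclusion extends to $w\in C^K$ by mollification and Proposition \ref{prop31}.
\end{proof}

\noindent
{\bf End of the proof of Theorem \ref{th41}.} Let ${\mathcal F}$ be the family of the compact intervals $I$ such that ${\mathcal E}(I)$ has an interior point. Its members lie in $[0,T-r)$, and it contains all their compact subintervals. Suppose that it is not empty, and let $t^*$ be the supremum of its union. Choose $I\in{\mathcal F}$ with $I\subset(t^*-r,t^*]$. Then $I$ has length less than $r$ and $I+r\notin{\mathcal F}$. The conclusion of Lemma \ref{lem53} contradicts Lemma \ref{lem52} for $f+\overline h$.

So every ${\mathcal E}(I)$ is closed and nowhere dense. Property (NV) holds outside the union of those with rational endpoints. \qed

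\section{Proof of the persistent vanishing}
We rescale time so that $r=1$. For $\theta\in[0,1]$ we write
\[
x_j(\theta):=x(N-1-j+\theta),
\]
and similarly $u_j$ and $p_j$. We call $j$ the \emph{layer}. Layer $0$ is the last delay interval, $x_j(0)=x_{j+1}(1)$, and $x_N=0$. We put
\[
X:=(x_1,\dots,x_{N-1}),\qquad P:=(p_1,\dots,p_{N-1}).
\]
The letter $C$ denotes constants which depend only on $n$, $d$ and $N$. We fix a positive $\delta\leq\epsilon/10$, small enough in terms of these constants.

\subsection{The unperturbed problem}
We first define a linear system for $X$. For $1\leq i\leq n$ let $\ell_i:=\lceil i/d\rceil\leq q$, and let $v^i$ be the component number $i-(\ell_i-1)d$ of $u_{\ell_i}$. For $1\leq j<q$, every component of $u_j$ is one of the $v^i$. We impose the $n$ chains
\begin{equation}\label{eq61}
(x_j^i)'=x_{j+1}^i\quad(1\leq j<\ell_i),\qquad (x^i_{\ell_i})'=v^i .
\end{equation}
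List the remaining coordinates $x_j^i$, $\ell_i<j\leq N-1$, as $z^1,\dots,z^L$, in the order of nondecreasing $j$. Let $v^*:=u^1_{N-1}$, which is not one of the $v^i$ since $N-1>q$. We impose one more chain,
\begin{equation}\label{eq62}
(z^l)'=z^{l+1}\quad(1\leq l<L),\qquad (z^L)'=v^* .
\end{equation}
Each layer $2,\dots,N-1$ contains some $z^l$. So \eqref{eq61} and \eqref{eq62} have the form $x_j'=F_j(x_j,x_{j+1},u_j)$ with $F_j$ linear, for $1\leq j\leq N-1$. We also set
\[
F_0(x,y,u):=\Big(\sum_{i=1}^d(u^i-1)-\tfrac12|y|^2\Big)e_1 .
\]

Take a smooth $\alpha:[0,1]\to[0,1]$, supported in $(0,1-\delta)$ and equal to $1$ on $[\delta,1-2\delta]$. Take a smooth $\lambda$ with $\lambda=0$ on $[0,1-\delta]$, $\lambda'>0$ on $(1-\delta,1)$ and $\lambda(1)=1$, all of whose derivatives vanish at $1$. Put $\pi_0=1$, $b_0=\lambda'$, and for $j\geq1$
\[
\pi_j=\lambda^j(1-\lambda)^{j-1},\qquad b_j=\lambda'\big(j+1-(2j+1)\lambda\big).
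\]
Then $\pi_{j+1}'=b_j\pi_j$ for all $j\geq0$, and $\alpha\pi_j=0$ for $j\geq1$. At the time $t=N-1-j+\theta$, $0\leq j\leq N-1$, we define
\[
f(t,x,y,u):=\alpha(\theta)F_j(x,y,u)-\big(b_j(\theta)y^1+\lambda'(\theta)|y|^2\big)e_1 .
\]
The coefficients are flat at $\theta=0$ and $\theta=1$, so $f$ satisfies \eqref{eq11}.

For $0\leq s\leq\delta$ let $I_s:=[\delta+s,1-2\delta-s]$. We shall prove that $P=0$ on $I_\delta$. Since this interval has length $1-5\delta$, its translates in the layers $1,\dots,N-1$ form the required set $Z$.

From now on $(x,u)$ is an optimal process of $f+h$, with costate $p$. The symbol $o(1)$ denotes a quantity which tends to $0$ with $h$, uniformly in time and over the optimal processes, for fixed $\delta$. The statements below hold for $h$ small enough.

\begin{lemma}\label{lem61}
For $h\in{\mathfrak N}_0$ we have $|x_1|+|P|+|p_0-e_1^\top|=o(1)$ and $|X|\leq C$ on $I_0$. Moreover $|X|\leq C\delta$ at both endpoints of every $I_s$.
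\end{lemma}
\begin{proof}
By Proposition \ref{prop31} it suffices to treat $h=0$. For any process of $f$, integrate $(\pi_jx_j^1)'$ over $[0,1]$ and sum over $0\leq j\leq N-1$. The boundary terms add up to $x^1(N)$, and the terms which are linear in $x$ telescope. We get
\[
x^1(N)=-\int_0^1\Big(\alpha\sum_i(1-u_0^i)+\frac\alpha2|x_1|^2+\lambda'\sum_{j=0}^{N-1}\pi_j|x_{j+1}|^2\Big)d\theta\leq0 .
\]
The control equal to $0$ before the time $N-1$ and to $(1,\dots,1)$ afterwards gives $x\equiv0$. So every optimal process satisfies $\alpha x_1=0$, and $X=0$ on $[1-\delta,1]$. Substitution in (AE) then shows that its costate is $p_j=\pi_je_1^\top$. Thus $x_1$, $P$ and $p_0-e_1^\top$ vanish on $I_0$.

Finally $X(0)=X(1-\delta)=0$, and $x_j'=\alpha F_j$ on $[0,1-\delta]$. Hence $|X|+|X'|\leq C$ on that interval, which gives the remaining bounds.
\end{proof}

Let $\zeta=(\zeta^1,\dots,\zeta^L)$ be the components of $P$ dual to $z$, and let $Q(s):=\max_{I_s}|P|$.

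\begin{lemma}\label{lem62}
For $h\in{\mathfrak N}_0$ and $0\leq s\leq\delta$ we have $\max_{I_s}|\zeta|\leq C\delta\,Q(s)$.
\end{lemma}
\begin{proof}
On $I_s$ the equations \eqref{eq62} hold up to errors bounded by $C\delta$. The adjoint equations $(\zeta^1)'=0$ and $(\zeta^l)'=-\zeta^{l-1}$, $l\geq2$, hold up to errors bounded by $C\delta Q(s)$. By (MP), so does the equality $\zeta^Lv^*=|\zeta^L|$. Therefore
\[
(\zeta z)'\geq|\zeta^L|-C\delta Q(s).
\]
Since $|z|\leq C\delta$ at the endpoints, we obtain $\int_{I_s}|\zeta^L|\leq C\delta Q(s)$.

The function $\zeta$ is within $C\delta Q(s)$ of an exact solution of these adjoint equations. The components of an exact solution are, up to sign, the derivatives of its last component, which is a polynomial of degree less than $L$. As $I_s$ has length at least $1/2$, the equivalence of norms on such polynomials gives the result.
\end{proof}

\subsection{Affine perturbations}
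Let $h\in{\mathfrak A}_k$ with $(k+1)d\geq n$, that is, $k\geq q-1$. We may assume that the $C^{2q}$ norms of $A,B,G$ and the $C^{q-1}$ norm of $w$ are at most $\delta$. On $I_0$ we have
\begin{equation}\label{eq63}
X'={\mathcal A}X+{\mathcal G}\,(u_1,\dots,u_{N-1})+{\mathcal W},\qquad P'=-P{\mathcal A}+\omega\Pi .
\end{equation}
Here ${\mathcal A}$ has only blocks $(j,j)$ and $(j,j+1)$, the matrix ${\mathcal G}$ is block diagonal, ${\mathcal W}$ consists of translates of $w$, $\Pi X=x_1$, and
\[
\omega:=-p_0D_y(f+h)=p_0^1x_1^\top-p_0B
\]
is evaluated in layer $0$. Since $p_0'=-p_0A$ and $p_0(1)=e_1^\top$, we can write
\begin{equation}\label{eq64}
x_1=\omega^\top/p_0^1+Y,\qquad \tfrac12\leq p_0^1\leq2,\qquad \|Y\|_{C^q}\leq C\delta .
\end{equation}

Let $\Gamma_{i,0}$ be the column of ${\mathcal G}$ which multiplies $v^i$, and put $\sigma_i:=P\Gamma_{i,0}$. By (MP), $\sigma_iv^i=|\sigma_i|$. Let $S$ be the row of the derivatives $\sigma_i^{(l)}$ with $0\leq l<\ell_i$, and let $\Sigma$ be the row of the $\sigma_i^{(\ell_i)}$.

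\begin{lemma}\label{lem63}
We have $\sigma_i\in W^{\ell_i,\infty}(I_0)$. The entries of $(S,\zeta)$ are linear coordinates of $P$, and $|P|\leq C(|S|+|\zeta|)$. There are matrices $E_0,\dots,E_4$, bounded by $C$ in $C^q(I_0)$, such that
\begin{equation}\label{eq65}
\omega=\Sigma E_0+SE_1+\zeta E_2,\qquad \zeta'=SE_3+\zeta E_4 .
\end{equation}
Conversely, if any functions $\tilde\sigma_i\in W^{\ell_i,\infty}$, $\tilde\zeta$ and $\tilde\omega$ satisfy \eqref{eq65}, then the row $\tilde P$ with coordinates $(\tilde S,\tilde\zeta)$ satisfies $\tilde P'=-\tilde P{\mathcal A}+\tilde\omega\Pi$.
\end{lemma}
\begin{proof}
Define $\Gamma_{i,l+1}=\Gamma_{i,l}'-{\mathcal A}\Gamma_{i,l}$. By the block structure, $\Gamma_{i,l}$ vanishes in the layers $j<\ell_i-l$. In particular $\Pi\Gamma_{i,l}=0$ for $l<\ell_i-1$. From $(P\Gamma_{i,l})'=P\Gamma_{i,l+1}+\omega\Pi\Gamma_{i,l}$ we get
\[
\sigma_i^{(l)}=P\Gamma_{i,l}\quad(l<\ell_i),\qquad \sigma_i^{(\ell_i)}=P\Gamma_{i,\ell_i}+\omega\Pi\Gamma_{i,\ell_i-1}.
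\]
For $h=0$ and $l<\ell_i$, the vector $\Gamma_{i,l}$ is, up to sign, the unit vector of the coordinate $x^i_{\ell_i-l}$. So for small $\delta$ these vectors and the unit vectors of the $z^l$ form a basis with a uniformly bounded inverse. The same is true of the vectors $\Pi\Gamma_{i,\ell_i-1}$ in $\R^n$. Solving for $\omega$ gives the first equation of \eqref{eq65}. The second one contains no $\omega$ because no $z^l$ belongs to layer $1$.

For the converse, the definition of $\tilde P$ and the equations \eqref{eq65} say that $\tilde P'+\tilde P{\mathcal A}-\tilde\omega\Pi$ annihilates each vector of the basis.
\end{proof}

We now introduce the energy
\[
\Phi(s):=\int_{I_s}\Big(\sum_{i=1}^n|\sigma_i|+|\omega|^2\Big)d\theta,
\]
and the exponent $\kappa:=1/(4q+2)$. By Lemma \ref{lem61}, $\Phi(0)=o(1)$.

\begin{lemma}\label{lem64}
For $0\leq s\leq\delta$ we have $Q(s)\leq C\,\Phi(s)^{1/2+\kappa}$.
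\end{lemma}
\begin{proof}
By Lemmas \ref{lem62} and \ref{lem63}, $Q\leq C\max_{I_s}|S|$ and $\|\Sigma\|_{L^2(I_s)}\leq C(\Phi^{1/2}+Q)$. For $0<\rho\leq1/2$ and $l<\ell_i$, Sobolev's inequality on the subintervals of $I_s$ of length $\rho$ gives
\[
\|\sigma_i^{(l)}\|_{L^\infty}\leq C\big(\rho^{-l-1}\|\sigma_i\|_{L^1}+\rho^{\ell_i-l-1/2}\|\sigma_i^{(\ell_i)}\|_{L^2}\big).
\]
Hence $Q\leq C\big(\rho^{-q}\Phi+\rho^{1/2}\Phi^{1/2}+\rho^{1/2}Q\big)$. If $\Phi>0$, take $\rho=\Phi^{1/(2q+1)}=o(1)$ and absorb the last term. If $\Phi=0$, let $\rho$ tend to $0$.
\end{proof}

\begin{lemma}\label{lem65}
For $0\leq s<s'\leq\delta$ we have $\Phi(s')\leq C(s'-s)^{-q}\,\Phi(s)^{1+\kappa}$.
\end{lemma}
\begin{proof}
We work on $I_s$. Let $\hat X$ solve the state equation of \eqref{eq63} with $v^1,\dots,v^n$ replaced by $0$, the other controls unchanged, and $\hat X=X$ at the left endpoint. We first prove that $H:=Y-\hat x_1$ satisfies
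\begin{equation}\label{eq66}
\|H\|_{W^{q,\infty}(I_s)}\leq C\delta .
\end{equation}
We have $|\hat X|+|\hat X'|\leq C$. For $j<q$ the equation of $\hat x_j$ contains no control. Since $w\in C^{q-1}$, a downward induction gives $\|\hat x_j\|_{W^{q+1-j,\infty}}\leq C$ for $1\leq j\leq q$. So in layer $j$ the equations \eqref{eq61}, with $v^i=0$, hold for $\hat X$ up to errors bounded by $C\delta$ in $W^{q-j,\infty}$. The initial values are bounded by $C\delta$, by Lemma \ref{lem61}. A second downward induction gives $\|\hat x_j^i\|_{W^{q+1-j,\infty}}\leq C\delta$ for $1\leq j\leq\ell_i$. The case $j=1$ and \eqref{eq64} prove \eqref{eq66}.

Let $\chi$ be smooth, supported in the interior of $I_s$ and equal to $1$ on $I_{s'}$, with $0\leq\chi\leq1$ and $|\chi^{(l)}|\leq C(s'-s)^{-l}$ for $l\leq q$. Put $\tilde\sigma_i=\chi\sigma_i$. Define $\tilde\zeta$ and $\tilde\omega$ by \eqref{eq65}, with $\tilde\zeta=0$ at the right endpoint, and let $\tilde P$ be given by Lemma \ref{lem63}. Leibniz's formula and Gronwall's lemma yield
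\begin{equation}\label{eq67}
|\tilde\omega-\chi\omega|\leq C(s'-s)^{-q}Q(s).
\end{equation}
The function $\tilde P(X-\hat X)$ vanishes at both endpoints, and its derivative is $\sum_i\tilde\sigma_iv^i+\tilde\omega(x_1-\hat x_1)$. Using (MP) and \eqref{eq64}, we obtain
\begin{equation}\label{eq68}
\int\chi\sum_i|\sigma_i|+\int\frac{\tilde\omega\,\omega^\top}{p_0^1}=-\int\tilde\omega H .
\end{equation}

To estimate the right side, solve $\xi'=-E_4\xi+E_2H$ with $\xi=0$ at the left endpoint. Then $\|\xi\|_{W^{q,\infty}}\leq C\delta$ and $(\tilde\zeta\xi)'=\tilde SE_3\xi+\tilde\zeta E_2H$. As $\tilde\zeta\xi$ vanishes at both endpoints,
\[
\int\tilde\omega H=\int\tilde\Sigma E_0H+\int\tilde S\,(E_1H-E_3\xi).
\]
The $\tilde\sigma_i$ have compact support, so we can integrate each term by parts, at most $q$ times. This gives $|\int\tilde\omega H|\leq C\delta\int\chi\sum_i|\sigma_i|$, which is absorbed in the left side of \eqref{eq68}. With \eqref{eq67} we arrive at
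\[
\Phi(s')\leq\int\chi\Big(\sum_i|\sigma_i|+|\omega|^2\Big)\leq C(s'-s)^{-q}Q(s)\,\Phi(s)^{1/2},
\]
and Lemma \ref{lem64} completes the proof.
\end{proof}

\noindent
{\bf End of the proof of Theorem \ref{th42}.} (i) Put $\Phi_l=\Phi(\delta(1-2^{-l}))$. Lemma \ref{lem65} gives $\Phi_{l+1}\leq C\delta^{-q}2^{q(l+1)}\Phi_l^{1+\kappa}$. For small $h$ we have $C\delta^{-q}2^q\Phi_0^\kappa\leq2^{-q/\kappa}$, and then $\Phi_l\leq2^{-ql/\kappa}\Phi_0$ by induction. Hence $\Phi(\delta)=0$, and $P=0$ on $I_\delta$ by Lemma \ref{lem64}.

(ii) Now $q=1$ and $h\in{\mathfrak N}_0$. By Lemma \ref{lem61} and (MP), $u_0=(1,\dots,1)$ almost everywhere on $I_0$. Define $\omega=-p_0D_y(f+h)$ in layer $0$ with this value of the control. This expression does not contain $w$, and $\omega$ is Lipschitz. Since $p_0'=o(1)$, we have on $I_0$
\[
\omega=o(1),\qquad (\omega^\top)'=x_1'+o(1)=v+o(1),\qquad p_1'=\omega+o(1)|p_1|,
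\]
where $v=(v^1,\dots,v^n)^\top$. By (MP), $p_1v\geq(1-o(1))|p_1|$. Therefore $\Xi:=p_1\omega^\top$ satisfies
\[
\Xi'\geq\tfrac12\big(|\omega|^2+|p_1|\big)\geq\tfrac12|\Xi|^{2/3}.
\]
If $\Xi$ were positive at a point of $I_\delta$, it would be at least $(\delta/6)^3$ at the right endpoint of $I_0$. If it were negative, it would be at most $-(\delta/6)^3$ at the left endpoint. Since $\Xi=o(1)$, we conclude that $\Xi=0$ on $I_\delta$, and hence that $p_1=0$ there. Then $P=(0,\zeta)$ on $I_\delta$. Lemma \ref{lem62} gives $Q(\delta)\leq C\delta Q(\delta)$, so $Q(\delta)=0$. \qed

\section{Proof of the theorem on Mackey--Glass equations}
We translate the state and replace $\gamma$ by $\gamma(\cdot+y^*)-\mu y^*$. Then $y^*=0$ and $c_0:=M-\sup|\gamma|>0$. Put
\[
R:=(M+\gamma(0))/\mu,\qquad \varrho(s):=R(1-e^{-\mu s}).
\]
We take $r_0\geq6$ so large that, for $r\geq r_0$,
\begin{equation}\label{eq71}
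Re^{-\mu r}<\int_0^1e^{-\mu s}\big(\gamma(0)-\gamma(\varrho(1-s))\big)ds,\qquad (c_0+2M)e^{-\mu r/2}<c_0 .
\end{equation}

\begin{lemma}\label{lem71}
Let $h=0$ and $\phi=0$. For each optimal process there is $\tau\in[T-r-1,T-r)$ such that $x=0$ on $[\tau-r,\tau]$, $p=0$ on $[0,\tau]$ and $p>0$ on $(\tau,T]$.
\end{lemma}
\begin{proof}
Let $t_1=T-r$. Every process satisfies $x(t)\leq\varrho(t)$ for $t\geq0$, and
\begin{equation}\label{eq72}
x(T)\leq\varrho(r)+e^{-\mu r}x(t_1)-\int_0^re^{-\mu s}\big(\gamma(0)-\gamma(x(t_1-s))\big)ds,
\end{equation}
with equality if $u=1$ on $[t_1,T]$. For $0\leq\ell\leq1$, the process which stays at $0$ until $t_1-\ell$ and then uses $u=1$ gives $x(T)=\varrho(r)+\Psi(\ell)$, where
\[
\Psi(\ell):=e^{-\mu r}\varrho(\ell)-\int_0^\ell e^{-\mu s}\big(\gamma(0)-\gamma(\varrho(\ell-s))\big)ds .
\]
Since $\Psi(0)=0$ and $\Psi'(0)>0$, the optimal value exceeds $\varrho(r)$.

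An optimal process therefore has $x(t_1)=\varrho(\ell)$ for some $\ell\in(0,t_1]$. Put $\tau=t_1-\ell$. The function $e^{\mu t}(x(t)-\varrho(t-\tau))$ is nonincreasing, so $x(t)\geq\varrho(t-\tau)$ on $[\tau,t_1]$. As $\gamma$ decreases on $[0,+\infty)$, \eqref{eq71} and \eqref{eq72} exclude $\ell>1$. Then \eqref{eq72} gives $x(T)\leq\varrho(r)+\Psi(\ell)$, and optimality forces equality. Hence $x(t)=\varrho(t-\tau)$ on $[\tau,t_1]$ and $x=0$ on $[t_1-r,\tau]$. The state equation on $[\tau,t_1]$ then requires $\gamma(x(t-r))=\gamma(0)$, so $x=0$ on $[\tau-r,t_1-r]$ as well.

On $[\tau-r,\tau]$ we have $M|u|=|\gamma(x(t-r))|<M$. So $p=0$ there by (MP), and on $[0,\tau]$ by (AE). Finally $p(t)=e^{-\mu(T-t)}$ on $[t_1,T]$, and $(e^{-\mu t}p)'=-e^{-\mu t}p(t+r)\gamma'(x(t))>0$ on $(\tau,t_1)$.
\end{proof}

\begin{lemma}\label{lem72}
For each $\eta>0$ there is $\epsilon>0$ with the following property. For $h$ and $\phi$ as in Theorem \ref{th44}, each optimal process has a time $\tau'\in[T-r-2,T-r]$ such that $p=0$ on $[0,\tau']$ and $p>0$ on $(\tau',T]$. Moreover $x$ is $C^1$ on $[\tau'-r,\tau']$, and $|x|+|x'|\leq\eta$ there.
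\end{lemma}
\begin{proof}
Consider a sequence of optimal processes with $\epsilon\to0$. It suffices to prove the conclusion along a subsequence. We omit the index and write $F=f+h$. By Proposition \ref{prop31} we may assume that $(x,p)$ converges uniformly to a pair $(\overline x,\overline p)$ described by Lemma \ref{lem71}, with its time $\tau$. Since $D_uF>0$, we have $u=\operatorname{sgn}p$ almost everywhere on $\{p\neq0\}$.

Fix $\delta\in(0,1)$ such that $\tau+\delta<T-r$ and such that, on $I:=[\tau-r-\delta,\tau+\delta]$, we have $\mu|\overline x|\leq c_0/2$ and $\gamma''(\overline x)\leq\gamma''(0)/2$. For $t\in I$ put
\[
\omega(t):=-D_yF(t+r,x(t+r),x(t),1).
\]
This function is Lipschitz, and $\omega'=-\gamma''(x)x'+o(1)$. Where $p\neq0$ we have $(\operatorname{sgn}p)\,x'\geq c_0/2-o(1)$. So there is $c_1>0$ such that, far enough in the sequence,
\begin{equation}\label{eq73}
(\operatorname{sgn}p)\,\omega'\geq c_1\quad\text{a.e. on } I\cap\{p\neq0\}.
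\end{equation}
On $[\tau-r,\tau]$ the function $\omega$ tends uniformly to $0$. Hence the subintervals of $[\tau-r,\tau]$ without a zero of $p$ have length $o(1)$. It follows that the last zero $\tau'$ of $p$ tends to $\tau$, and $p>0$ on $(\tau',T]$.

We claim the following.
\begin{itemize}
\item[($*$)] If $s_1<s_2$ are zeros of $p$ in $[\tau'-r,\tau']$, then $p=0$ on $[s_1,s_2]$.
\end{itemize}
Otherwise we may assume that $p$ has a constant sign $\varsigma=\pm1$ on $(s_1,s_2)$. There $p(t+r)>0$ and $u(t+r)=1$. With $E(t)=\exp\int_{s_1}^tD_xF[s]\,ds$, equation (AE) becomes
\begin{equation}\label{eq74}
(Ep)'(t)=E(t)\,p(t+r)\,\omega(t).
\end{equation}
The function $\varsigma Ep$ is positive on $(s_1,s_2)$ and zero at its endpoints. So $\varsigma\omega$ is positive at some time and negative at a later time. This contradicts \eqref{eq73} and proves ($*$).

There is a zero of $p$ in $[\tau-r+\delta,\tau-r+2\delta]$. By ($*$) and $r\geq6$, we get $p=0$ on $[\tau'-r/2,\tau']$. Put $a=\tau'-r$. On $[a-r/2,a]\subset[0,T]$ the advanced term of (AE) vanishes. If $p(a)\neq0$, then $p$ has a constant sign $\varsigma$ on this interval, and $u=\varsigma$ there. Since $|\overline x|\leq2M/\mu$, integration of the state equation gives
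\[
\mu\,\varsigma x(a)\geq c_0-(c_0+2M)e^{-\mu r/2}-o(1).
\]
By \eqref{eq71} this contradicts $x(a)\to\overline x(\tau-r)=0$. So $p(a)=0$. Then $p=0$ on $[a,\tau']$ by ($*$), and on $[0,\tau']$ by (AE).

As in \eqref{eq74}, we now have $\omega=0$ on $[a,\tau']$. The function $x(\cdot+r)$ is $C^1$ there, because $u=1$ after $\tau'$. Differentiating $\omega=0$ and solving for $x'(t)$, which is possible since $D_y^2F$ stays away from $0$, shows that $x'$ is continuous and $o(1)$ on $[a,\tau']$. Also $x=o(1)$ on this interval.
\end{proof}

\noindent
{\bf End of the proof of Theorem \ref{th44}.} Assertion (i) follows from Lemma \ref{lem72}.

Choose $\eta>0$ with $4(3+\mu)\eta<c_0$, and let $\epsilon\leq\eta$ be given by that lemma. A continuous, piecewise $C^1$ continuation $\xi$ of $\phi$ with $|\xi|+|\xi'|\leq4\eta$ solves the state equation with the piecewise continuous control
\[
u=\frac{\xi'+\mu\xi-\gamma(\xi(\cdot-r))-h_0}{M+h_1}\in(-1,1).
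\]
Let $x$ be an optimal trajectory, with its time $\tau'$, and let $\xi$ be as in (ii). Continue $\xi$ affinely from the time $T-3r$ to the value $x(\tau'-r)$ at the time $\tau'-r$. These two times are at least $r-2$ apart. Then follow $x$ on $[\tau'-r,\tau']$. The bound $4\eta$ holds throughout, so this curve solves the state equation with an admissible control. At the time $\tau'$ it has the same history as $x$. Using $u=1$ afterwards, we reach $x(T)$. This proves (ii).

The same construction can start from any other initial function $\tilde\phi$ allowed in the theorem, with $\xi\equiv\tilde\phi(0)$. So the value for $\tilde\phi$ is at least the value for $\phi$, and (iii) follows by symmetry. \qed

\end{document}
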